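# The least effort that breaks a lock-in in discrete choice with social interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Holehouse and Pollitt asked which time-dependent zeitgeist releases the mean-field binary decision model from a lock-in for the least effort, measured by the time integral of the added zeitgeist. We answer this question to leading order in the number of agents $N$, for logit agents with bounded personal inclinations who are locked into the lowest equilibrium. There is an explicit threshold $B^*$. Above it, a schedule fixed in advance produces escape in bounded time with high probability. Below it, every such schedule, however long, leaves the random escape time *exactly unchanged* outside an event of exponentially small probability. We then allow $e^{rN}$ adaptively timed polls before a deadline $e^{sN}$ that is exponentially shorter than the spontaneous escape time. The least effort is an explicit function of $\min(r,s)$, so saving any fixed fraction of $B^*$ requires both an exponentially long wait and exponentially many polls. For identical agents starting at the non-optimal equilibrium, we also find the optimal schedule and the shortest escape time for every budget above $B^*$. Neither continuous monitoring nor personalised incentives reduce that time at leading order.

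## 1 Introduction

In the binary decision model of Brock and Durlauf [1], and in its random field extension [2], conformity can hold a population on the worse of two technologies. Holehouse and Pollitt [3] solved the mean-field model in time and calculated the lifetime of such a lock-in, which is exponential in the number of agents. Rigorous results on this lifetime go back to [4] for identical agents, and sharp asymptotics for heterogeneous agents are given in [5]. In their conclusion, Holehouse and Pollitt ask how far it can be shortened by a time-dependent zeitgeist $F(t)$: which function releases the agents fastest while keeping its time integral as small as possible?

Related questions have been studied elsewhere. Eikonal calculations show that a periodic control of fixed average strength can increase an escape rate exponentially [6, 7], although the total effort then grows with the waiting time. Temporary perturbations are treated by similar methods in [8], and a deterministic optimal tipping problem is solved in [9]. The closest work is that of Gupta [10], on a population corrected by verification pulses. It derives the minimum fuel for a scalar rate equation and a Gaussian finite-size correction for a single pulse. Our deterministic formulae use the same classical verification argument. The benefit of monitoring a controlled population is explored in [11], and the idea of acting on a favourable fluctuation is that of Maxwell's demon [12].

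These results do not bound what an arbitrary policy can achieve in a finite population. The rate equation describes bounded time intervals, whereas a policy maker may divide a budget among exponentially many pulses. Over such a period the population makes excursions of macroscopic size, and a small pulse that coincides with one of them can be decisive. A policy maker who takes polls can also try to arrange this coincidence.

In this paper we prove a lower bound that covers all of these strategies, and we construct policies that match it as $N\to\infty$. The bound is uniform in the time horizon and allows heterogeneous inclinations, for which the model is no longer a birth-death process. It shows that a budget below an explicit threshold almost never changes the moment of escape unless exponentially many polls are taken. It also determines how much effort each exponential number of polls can save.

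Section 2 sets up the model and the policies. In Section 3 we prove the lower bound (Theorem 1) and the trade-off between effort, time and polls (Theorem 2). In Section 4 we find the optimal zeitgeist for identical agents (Theorem 3). Section 5 discusses the economic meaning of the results and Section 6 concludes. Three supporting estimates are derived in the appendices.

## 2 Binary decision model with a policy maker

### 2.1 Agents and lock-ins

Each of $N$ agents holds a decision $S_i=-1$ (*left*) or $S_i=1$ (*right*). We write $m=N^{-1}\sum_iS_i$ and $m^{(i)}=m-S_i/N$. As in [3], $f_i$ is a personal inclination, $F$ the zeitgeist, $J>0$ the interaction strength, $\alpha\in[0,1]$ the altruism, $\beta>0$ the rationality and $\gamma$ the revision rate. We measure time in units of $1/\gamma$ and put

$$h_i=\beta(F+f_i),\qquad K=\beta J(1+\alpha),\qquad F(t)=F+u(t)/\beta ,$$

where $u(t)\ge0$ is chosen by the policy maker.

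Each agent revises at the times of an independent Poisson process of rate one. At a revision, agent $i$ draws $\xi$ uniformly from $(-1,1)$ and chooses right exactly when

$$\xi<\tanh\big(h_i+Km^{(i)}+u(t)\big). \tag{1}$$

For $f_i=0$ this is the logit rule of [3], including its self-interaction term. We make three assumptions throughout.

1. The $h_i$ are bounded uniformly in $N$, and their empirical distribution converges weakly to a law $\nu$. We define
$$v(m,u)=\int\tanh(h+Km+u)\,d\nu(h)-m .$$
2. The smallest zero $m_-$ of $v(\cdot,0)$ satisfies $\partial_mv(m_-,0)<0$ and is not the only zero. We denote the next zero by $m_u$. Thus $v(\cdot,0)$ is positive on $[-1,m_-)$ and negative on $(m_-,m_u)$.
3. The initial configuration is deterministic and satisfies $m_0\le m_-+o(1)$.

Following [3], the *escape time* $\tau$ is the first time at which $m_t\ge m_u$. We also run a population with $u\equiv0$, from the same initial configuration and with the same revision times and draws. Its escape time is $\tau^0$. Rule (1) is monotone in $u$ and in the decisions of the other agents, so $\tau\le\tau^0<\infty$ almost surely.

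### 2.2 Policies, effort and polls

Let $\mathcal F_t$ be generated by all revision times and draws up to time $t$, together with an independent random seed. A *policy with budget $B$* is a predictable process $u\ge0$ whose *effort* satisfies

$$\int_0^\infty u(t)\,dt\le B\quad\text{almost surely}.$$

In the original units, the effort is $\beta\gamma\int(F(t)-F)\,dt$.

The policy *uses at most $R$ polls* if there are times $0=t_0\le t_1\le\dots\le t_R\le t_{R+1}=\infty$ such that both $t_{k+1}$ and the restriction of $u$ to $(t_k,t_{k+1}]$ are $\mathcal F_{t_k}$-measurable for each $k$. A poll therefore reveals the entire history of every agent. The policy maker then fixes the date of the next poll and the schedule until that date. The case $R=0$ is a schedule fixed in advance, and $R=\infty$ denotes an unrestricted policy, which may monitor the population continuously.

When all $h_i$ are equal we also allow *personalised* policies. In these, agent $i$ receives its own $u_i(t)\ge0$ in (1), and $u$ denotes the average $N^{-1}\sum_iu_i$. For other policies we set $u_i=u$. No constant or error term below depends on the policy.

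### 2.3 The price of a push and the rarity of a fluctuation

The process $m_t$ jumps by $\pm2/N$ at total rates $\Gamma_\pm$, where $\Gamma_++\Gamma_-\le N$. Its drift is

$$b_t=\frac2N(\Gamma_+-\Gamma_-)=\frac1N\sum_i\tanh\big(h_i+Km^{(i)}+u_i\big)-m_t=\frac1N\sum_iv(m_t,u_i)+o(1). \tag{2}$$

The error is uniform because the functions $h\mapsto\tanh(h+z)$ are uniformly bounded and 1-Lipschitz.

The martingale $m_t-m_0-\int_0^tb$ has variance at most $4t/N$, and $v$ is Lipschitz in $m$. The inequalities of Doob and Gronwall therefore give the usual *fluid limit* [13]. For a fixed deterministic schedule on a bounded time interval, $m_t$ stays uniformly close in probability to the solution of $\dot\mu=v(\mu,u(t))$ with $\mu(0)=m_0$. This holds uniformly over initial configurations.

For $m_-<m<m_u$ and $p\ge0$, define

$$c(m)=\min_{u:\,v(m,u)>0}\frac{u}{v(m,u)},\qquad H(m,p)=\max_{u\ge0}\big[p\,v(m,u)-u\big]. \tag{3}$$

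We use the same formula for $H$ at all $m\in[-1,1]$. The quantity $c(m)$ is the least effort per unit of progress at $m$. The minimum is attained because $v(m,0)<0$, so the ratio diverges at both ends of its range. We have $c\ge1$ because $v(m,u)\le u$, and one fixed large value of $u$ shows that $c$ is bounded.

The maximum defining $H$ can be restricted to $u\le4p$, so $H$ is continuous. By (3),

$$H(m,p)<0\ \text{ for }0<p<c(m),\qquad H(m,p)>0\ \text{ for }p>c(m). \tag{4}$$

It follows that $c$ is continuous on $(m_-,m_u)$. By (2), every policy satisfies

$$p\,b_t-u(t)\le H(m_t,p)+o(1) \tag{5}$$

uniformly for bounded $p\ge0$.

Let $\ell$ be the inverse of the function $z\mapsto\int\tanh(h+z)\,d\nu(h)$. Our results are expressed through two functions on $[m_-,m_u]$:

$$V(x)=\int_x^{m_u}c(m)\,dm,\qquad U(x)=\int_{m_-}^x\big(\ell(m)-Km\big)\,dm . \tag{6}$$

Both are continuous. The function $V$ is strictly decreasing, and $U$ is strictly increasing because $v(m,0)<0$ is equivalent to $\ell(m)>Km$. We shall see that $V(x)$ is the effort needed to escape from $x$, while $U(x)$ is the free energy of a spontaneous excursion to $x$. We put

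$$B^*=V(m_-),\qquad \Delta=U(m_u).$$

## 3 Escape from a lock-in on a budget

### 3.1 Three estimates

The first estimate says that an underfunded attempt fails, even under continuous monitoring. It is derived in Appendix A.

**Lemma 1.** *Let $m_-<x<x'<m_u$ and $0\le B<V(x)-V(x')$. There is $\theta>0$ such that the following holds for all large $N$, every policy with budget $B$, every stopping time $\sigma$ and every $D\ge1$. On the event $\{\sigma<\infty,\ m_\sigma\le x+2/N\}$,*

$$\mathbb P\big(m_t\ge x'\text{ for some }t\in[\sigma,\sigma+D]\ \big|\ \mathcal F_\sigma\big)\le De^{-\theta N}.$$

The second estimate concerns a reference population $Y$, the *capped chain*, whose conformity stops increasing at $m_u$. It plays the role of the restricted dynamics in [14]. Let

$$\Psi_N(m)=K\int_0^m\min(z,\,m_u+2/N)\,dz,\qquad \phi_N(m)=\frac N2\big[\Psi_N(m+1/N)-\Psi_N(m-1/N)\big].$$

The capped chain follows (1) with $u=0$ and with $\phi_N(m^{(i)})$ in place of $Km^{(i)}$. It is the heat-bath chain for the measure

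$$\pi(S)\propto\exp\Big(\sum_ih_iS_i+N\Psi_N(m)\Big).$$

The function $\phi_N$ is nondecreasing, and $\phi_N(m^{(i)})\le Km^{(i)}$ with equality whenever $m<m_u$. We give $Y$ the same initial configuration and revisions as the controlled population $S$. Then $Y_t\le S_t$ for all $t$, and the first time at which $m(Y_t)\ge m_u$ is exactly $\tau^0$.

Call a time interval *coalescing* if its revisions, applied with the capped rule, send all $2^N$ configurations to the same configuration. The next lemma is derived in Appendix B.

**Lemma 2.** *Fix $\eta>0$ and let $L=e^{\eta N}$. For all large $N$, the interval $(0,L]$ is coalescing with probability at least $1-e^{-N^2}$. Moreover, $\pi(m\ge x)=e^{-NU(x)+o(N)}$ for each $x\in[m_-,m_u]$.*

In stationarity, the mean rate of entering $\{m\ge x\}$ equals the mean rate of leaving it, which is at most $N\pi(m\ge x)$. Coupling $Y$ with a stationary copy therefore gives, for large $N$ and *any* starting configuration,

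$$\mathbb P\big(m(Y_L)\ge x\big)\ge e^{-N(U(x)+\eta)}, \tag{7}$$

$$\mathbb P\big(m(Y_t)\ge x\text{ for some }t\in[L,2L]\big)\le(1+NL)\,\pi(m\ge x)+e^{-N^2}\le e^{-N(U(x)-2\eta)}. \tag{8}$$

Taking $x=m_u$ recovers the known exponent of the uncontrolled lifetime. By (7), $\tau^0/L$ is dominated by a geometric variable of mean $e^{N(\Delta+\eta)}$. For small $\eta$, Lemma 1 on $[0,L]$ and (8) on the later intervals of length $L$ give $\mathbb P(\tau^0\le T)\le o(1)+Te^{-N(\Delta-2\eta)}$. Hence

$$\frac{\log\tau^0}{N}\to\Delta\ \text{ in probability},\qquad \mathbb E\tau^0=e^{N\Delta+o(N)},\qquad \mathbb E(\tau^0)^2=e^{2N\Delta+o(N)}. \tag{9}$$

The third estimate, derived in Appendix C, says that a properly funded push succeeds.

**Lemma 3.** *Let $x\in[m_-,m_u)$ and $B>V(x)$. There are $\delta>0$, $t^*<\infty$ and a deterministic schedule on $[0,t^*]$ of effort at most $B$, all independent of $N$, with the following property. Uniformly over starting configurations with $m\ge x-\delta$, the probability that $m_{t^*}\ge m_u+\delta/2$ tends to one.*

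### 3.2 Budgets below the threshold

**Theorem 1.** *Let $m_-<x<m_u$, $0\le B<V(x)$ and $\varepsilon>0$. There is $\theta>0$ such that, for all large $N$, all $R\in\{0,1,\dots,\infty\}$ and all $T\in[1,\infty]$, every policy with budget $B$ and at most $R$ polls satisfies*

$$\mathbb P\big(\tau\le T,\ \tau\ne\tau^0\big)\le e^{-\theta N}+\min(R,T)\,e^{-N(U(x)-\varepsilon)}. \tag{10}$$

The idea is that a bounded budget directly alters only $O(N)$ decisions, however long the policy runs. Each alteration is forgotten unless it is made during an excursion to $x$, and such excursions are hard to find.

*Proof.* We may assume that $\varepsilon<U(x)$. Choose $x'\in(x,m_u)$ with $B<V(x)-V(x')$. Let $\theta_1>0$ be valid in Lemma 1 both for $(x,x',B)$ and for $((m_-+x)/2,\,x,\,0)$. Put

$$\eta=\tfrac13\min(\varepsilon,\theta_1),\qquad L=e^{\eta N},\qquad q=e^{-N(U(x)-2\eta)},\qquad M=\lceil(B+1)N\rceil .$$

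*Step 1: few decisions are altered.* Call a revision of the controlled population a *conversion* if

$$\tanh(h_i+Km^{(i)})\le\xi<\tanh(h_i+Km^{(i)}+u_i).$$

Conversions occur with intensity at most $Nu(t)/2$. Let $n_t$ count them and let $A_t\le NB/2$ be its compensator. Since $\exp(n_t-(e-1)A_t)$ is a nonnegative local martingale, $\mathbb Ee^{n_\infty}\le e^{NB}$. Thus

$$\mathbb P(n_\infty>M)\le e^{-N}. \tag{11}$$

*Step 2: conversions rarely meet an excursion.* Call a conversion at time $t\le T$ *lucky* if $m(Y_{t-})\ge x$. Divide time into blocks $I_j=(jL,(j+1)L]$. Lemma 1, applied to the uncontrolled population, bounds the probability of a lucky conversion in $I_0$ by $Le^{-\theta_1N}$.

For $j\ge1$, define

$$w_j=\begin{cases}1,&\text{if }R=\infty\text{ or a poll falls in }I_{j-1}\cup I_j,\\[2pt] \frac N2\int_{I_j}u(t)\,dt,&\text{otherwise.}\end{cases}$$

When $R<\infty$, the date of the first poll after $(j-1)L$ is already fixed at time $(j-1)L$, and so is the schedule until that poll. Consequently $\mathcal F_{(j-1)L}$ determines which case applies. In the second case it also determines $u$ on $I_j$.

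The chain $Y$ does not depend on the policy and is Markov with respect to $(\mathcal F_t)$. It follows that

$$\mathbb P\big(\text{a lucky conversion occurs in }I_j\ \big|\ \mathcal F_{(j-1)L}\big)\le w_jq .$$

In the first case this is (8). In the second, the conditional mean number of lucky conversions is at most

$$\frac N2\int_{I_j}u(t)\,\mathbb P\big(m(Y_{t-})\ge x\mid\mathcal F_{(j-1)L}\big)\,dt\le w_jq .$$

Each poll places at most two indices in the first case, and at most $T$ indices $j\ge1$ satisfy $jL<T$. The sum of $w_j$ over these indices is therefore at most $2\min(R,T)+NB/2$. Hence

$$\mathbb P(\text{some conversion is lucky})\le Le^{-\theta_1N}+\big(2\min(R,T)+NB/2\big)q . \tag{12}$$

*Step 3: the period after each conversion.* Let $\sigma_k$ be the time of the $k$th conversion. For each $k\le M$ with $\sigma_k<\infty$, consider two events:

- (a) $m_{\sigma_k}\le x+2/N$, and $m_t$ reaches $x'$ during $[\sigma_k,\sigma_k+ML]$;
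- (b) one of the $M$ consecutive intervals of length $L$ following $\sigma_k$ is not coalescing.

By Lemmas 1 and 2 and the strong Markov property of the revisions, the probability that any of these events occurs is at most

$$M^2\big(Le^{-\theta_1N}+e^{-N^2}\big). \tag{13}$$

*Step 4: otherwise the escape times agree.* Exclude the events bounded in (11)–(13), and suppose that $\tau\le T$ and $\tau<\tau^0$. Then $S_\tau\ne Y_\tau$. Let $\sigma\le\tau$ be the last time at which the two configurations separate, so that $S_{\sigma-}=Y_{\sigma-}$ and $S_t\neq Y_t$ throughout $[\sigma,\tau]$.

Up to and including time $\tau$, every revision other than a conversion acts on $S$ by the capped rule. Hence $\sigma$ is a conversion. It is not lucky, so $m_\sigma\le x+2/N$. Since (a) is excluded, $\tau>\sigma+ML$.

There are at most $M-1$ other conversions, so one of the $M$ intervals following $\sigma$ contains none. On that interval both $S$ and $Y$ follow the capped rule. Since (b) is excluded, they agree at its end. This contradicts the choice of $\sigma$.

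Adding (11)–(13) gives (10), because $\eta<\theta_1$ and $2\eta<\varepsilon<U(x)$. ∎

**Corollary 1.** *For every $B<B^*$ there is $\theta>0$ such that, for all large $N$, every policy with budget $B$ and at most $e^{\theta N}$ polls satisfies*

$$\mathbb P(\tau\ne\tau^0)\le e^{-\theta N},\qquad \mathbb E\tau\ge(1-e^{-\theta N})\,\mathbb E\tau^0 .$$

*Proof.* Choose $x>m_-$ with $B<V(x)$, and apply Theorem 1 with $T=\infty$ and $\varepsilon=U(x)/2$. For $R\le e^{NU(x)/4}$, the probability that $\tau\neq\tau^0$ is exponentially small. By the Cauchy–Schwarz inequality and (9),

$$\mathbb E(\tau^0-\tau)\le\big(\mathbb E(\tau^0)^2\big)^{1/2}\,\mathbb P(\tau\ne\tau^0)^{1/2}\le e^{o(N)}\,\mathbb P(\tau\ne\tau^0)^{1/2}\,\mathbb E\tau^0 .$$

Both claims follow for sufficiently small $\theta$. ∎

*In particular, no schedule fixed in advance with budget $B<B^*$ improves even the leading prefactor of the mean escape time.*

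### 3.3 Trading effort against time and polls

Theorem 1 determines the least effort for every exponential scale of polling.

**Theorem 2.** *Let $T_N\to\infty$ and $R_N\in\{0,1,\dots,\infty\}$ satisfy $N^{-1}\log T_N\to s$ and $N^{-1}\log(1+R_N)\to r$, where $0\le s<\Delta$ and $0\le r\le\infty$. Define*

$$B(r,s)=V\Big(U^{-1}\big(\min(r,s)\big)\Big). \tag{14}$$

*With the supremum taken over all policies with budget $B$ and at most $R_N$ polls,*

$$\lim_{N\to\infty}\ \sup\ \mathbb P(\tau\le T_N)=\begin{cases}0,&B<B(r,s),\\ 1,&B>B(r,s).\end{cases}$$

*Proof.* Write $\rho=\min(r,s)$. If $B<B(r,s)$, choose $x\in(m_-,m_u)$ with $U(x)>\rho$ and $V(x)>B$. We have

$$\mathbb P(\tau\le T_N)\le\mathbb P(\tau^0\le T_N)+\mathbb P(\tau\le T_N,\ \tau\ne\tau^0).$$

The first term tends to zero by (9). The second tends to zero uniformly, by Theorem 1 with $\varepsilon<U(x)-\rho$.

Now let $B>B(r,s)$. If $\rho=0$, take the schedule and the constant $\delta$ of Lemma 3 for $x=m_-$. Since $v(\cdot,0)>0$ on $[-1,m_-)$, the fluid limit shows that a fixed wait with $u=0$ gives $m\ge m_--\delta$ with probability tending to one. We then run the schedule. This takes bounded time and no polls.

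If $\rho>0$, choose $x$ and $\eta>0$ with $V(x)<B$ and $U(x)+4\eta<\rho$. Poll at times $L,2L,\dots,nL$, where $L=e^{\eta N}$ and $n=\lceil e^{N(U(x)+2\eta)}\rceil$. Spend nothing until a poll shows $m\ge x$, and then run the schedule of Lemma 3. Since $S\ge Y$, (7) bounds the probability that no poll succeeds by

$$\big(1-e^{-N(U(x)+\eta)}\big)^n\to0 .$$

Finally, $n\le R_N$ and $nL+t^*\le T_N$ for large $N$. ∎

If $s>\Delta$, then (9) shows that no effort is needed. Without polls, the required effort therefore stays at $B^*$ for all $s<\Delta$ and then drops to zero. Under continuous monitoring it falls continuously from $B^*$ to zero.

The lower bound also applies to policies without a hard budget. Switching a policy off once it has spent $B$ needs no extra polls. Hence policies that meet the deadline with probability tending to one have mean effort at least $B(r,s)-o(1)$. Allowing negative values of $u$ free of charge does not help either, since replacing them by zero can only bring escape forward.

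## 4 Optimal time-dependent zeitgeist

We now take the setting of the question in [3]. The agents are identical, with $f_i=0$ and $h=\beta F>0$, so left is the worse technology. They start at its equilibrium, meaning that $m_0\to m_-$.

### 4.1 Construction of the schedule

The function $v(\cdot,0)$ is positive at $-h/K$ and concave to the right of that point, where it has exactly one zero. Assumption 2 therefore gives $m_-<m_u<-h/K$. Thus $m<0$ and $h+Km<0$ throughout $[m_-,m_u]$. For $m$ in this interval, put

$$G(y,m)=(\tanh y-m)\cosh^2y-(y-h-Km).$$

We have $G(0,m)<0$, since $h+Km<\tanh(h+Km)\le m$. For $y>0$,

$$\partial_yG=2\sinh y\,(\sinh y-m\cosh y)>0,$$

and $G\to\infty$ as $y\to\infty$. For each $\lambda\ge0$, the equation

$$G(y,m)=\lambda \tag{15}$$

therefore has a unique positive root $y_\lambda(m)$. It is continuous in $(\lambda,m)$ and increases to infinity with $\lambda$. The parameter $\lambda$ is the price of time in units of effort.

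Let $\mu$ solve $\dot\mu=\tanh y_\lambda(\mu)-\mu$ with $\mu(0)=m_-$. Until $\mu$ reaches $m_u$, use the schedule

$$u_\lambda(t)=y_\lambda(\mu(t))-h-K\mu(t),\qquad\text{that is,}\qquad F(t)=\frac{y_\lambda(\mu(t))}{\beta}-J(1+\alpha)\,\mu(t). \tag{16}$$

Its fluid limit is $\mu$, and its duration and effort are

$$T_\lambda=\int_{m_-}^{m_u}\frac{dm}{\tanh y_\lambda-m},\qquad B_\lambda=\int_{m_-}^{m_u}\frac{y_\lambda-h-Km}{\tanh y_\lambda-m}\,dm . \tag{17}$$

### 4.2 Optimality of the schedule

**Theorem 3.** *For identical agents with $F>0$ and $m_0\to m_-$,*

$$B^*=B_0=\int_{m_-}^{m_u}\cosh^2y_0(m)\,dm .$$

*Each $B>B^*$ equals $B_\lambda$ for a unique $\lambda>0$, and the following hold for fixed $T$.*

1. *If $T<T_\lambda$, then $\mathbb P(\tau\le T)\to0$ uniformly over policies with budget $B$, including personalised policies with continuous monitoring.*
2. *If $T>T_\lambda$, then $\mathbb P(\tau\le T)\to1$ for a deterministic schedule with budget $B$. One may use (16) with a parameter slightly below $\lambda$, holding its final value for a short additional time.*

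*Proof.* Put $p(m)=\cosh^2y_\lambda(m)$. The function $z\mapsto p\tanh z-z$ increases on $[-y_\lambda,y_\lambda]$ and decreases elsewhere. The maximum defining $H(m,p)$ is therefore attained either at $u=0$ or at $u=y_\lambda-h-Km$. The first choice gives a nonpositive value, and the second gives $\lambda$ by (15). Together with (17), this shows that

$$H(m,p(m))=\lambda,\qquad\int_{m_-}^{m_u}p(m)\,dm=B_\lambda+\lambda T_\lambda . \tag{18}$$

For $\lambda=0$, comparison with (4) gives $c=\cosh^2y_0$, and hence $B^*=B_0$.

The derivative with respect to $y$ of the second integrand in (17) has the sign of $G(y,m)$. Hence $B_\lambda$ increases continuously and strictly from $B^*$ to infinity. Also, $T_\lambda$ is continuous and decreasing.

For part 2, choose $\lambda'\in(0,\lambda)$ with $T_{\lambda'}<T$. Since $B_{\lambda'}<B$, the schedule can be prolonged slightly within both the budget and the deadline. Its fluid limit has positive speed at $m_u$ and so passes strictly beyond it. This proves part 2.

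For part 1, fix a small $\delta>0$. Extend $p$ by a constant to the right of $m_u$. To the left, let it fall linearly to zero at $m_--\delta$ and vanish beyond that point. The function $H$ is convex in $p$, vanishes at $p=0$, and is Lipschitz in $m$ for bounded $p$. Thus $H(m,p(m))\le\lambda+C\delta$ for all $m\le m_u$, with $C$ independent of $\delta$.

Let $W(m)=\int_{m_-}^mp$. Since $p$ is uniformly continuous, the drift of $W(m_t)$ is $p(m_t)b_t+o(1)$. Also $W(m_0)=o(1)$. By (5),

$$W(m_{T\wedge\tau})\le B+(\lambda+C\delta)T+o(1)+X,$$

where $X$ is a stopped martingale of mean zero and variance $O(1/N)$. If $\tau\le T$, the left side is at least $B+\lambda T_\lambda$ by (18). This requires

$$X\ge\lambda(T_\lambda-T)-C\delta T-o(1).$$

For small $\delta$ the right side has a positive limit, and Chebyshev's inequality completes the proof. ∎

## 5 Policy intuition versus the binary decision model

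### 5.1 Gradual versus concentrated intervention

One might expect the cheapest intervention to be slow. For the agents of Section 4, however, the cheapest schedule $u_0$ has duration $T_0\le\log(m_-/m_u)$, because $\tanh y_0>0$.

This schedule is also strongest at the start. Assumption 2 forces $K>1$, and at the positive $y$ with $\cosh^2y=K$ we have $G=\sinh y\cosh y-y+h>0$. Hence $\cosh^2y_0<K$. Since $\partial_mG=K-\cosh^2y$, the root $y_0$ decreases with $m$. The schedule $u_0$ therefore decreases strictly, and is withdrawn abruptly from a positive value at $m_u$.

For the lock-in parameters of [3], namely $F=0.1$, $J=5$, $\alpha=0$ and $\beta=\gamma=1$, quadrature gives $B^*\approx2.5$, $T_0\approx0.9$ and $\Delta\approx1.7$. In a large population, a budget just above $B^*$ produces escape within about one revision period. A budget just below it, without polls, leaves a wait of roughly $e^{1.7N}$.

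### 5.2 Selfish versus altruistic agents

Altruism enters only through $K=\beta J(1+\alpha)$. For identical agents, Section 4 gives

$$c(m)=\min_{y>0}\frac{y-h-Km}{\tanh y-m}.$$

Fix $h>0$ and let $K\to\infty$, so that $m_-\to-1$ and $m_u\to0$. The ratio is at least $(K|m|-h)/(1-m)$, and the choice $y=\log K$ attains this bound up to $O(\log K)$. Therefore

$$\frac{B^*}{K}\longrightarrow\int_{-1}^0\frac{|m|}{1-m}\,dm=1-\log2 .$$

Under strong conformity, releasing fully altruistic agents takes asymptotically twice the effort needed for selfish ones.

### 5.3 Logit versus Arrhenius decisions

The threshold depends on the decision rule. Under the Arrhenius rates also considered in [3], a pulse of height $u$ moves each left-deciding agent to the right at rate at least $e^{u-C}$, for a constant $C$. The reverse rate is at most $e^{C-u}$.

After time $ue^{-u}$, the mean fraction deciding left is at most $\exp(-e^{-C}u)+e^{2C-2u}$, and the effort spent is $u^2e^{-u}$. Both tend to zero as $u\to\infty$, uniformly in $N$. There is thus no positive threshold under that rule, which lets an incentive make agents revise arbitrarily fast.

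## 6 Conclusion

We have determined, to leading order in $N$, how far a time-dependent zeitgeist of bounded total effort can shorten a lock-in of the mean-field logit model. Below $B^*$ it almost never changes the escape time unless exponentially many polls are taken. For deadlines exponentially shorter than the spontaneous escape time, the least effort is given by (14). For identical agents, (16) and (17) give the schedule and the trade-off between time and effort sought in [3].

Several questions remain open.

1. Our results concern fixed budgets strictly above or below the threshold. Does the Gaussian window found in [10] for a single pulse have a counterpart that is optimal over all policies?
2. For heterogeneous agents we allowed only a common zeitgeist. How much can personalised incentives save in that case, or on a sparse network?
3. Our policies use the model parameters. What is the least effort when these must be calibrated from the same polls that guide the intervention?

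## Appendix A: Derivation of the bound on underfunded attempts

We prove Lemma 1 by an exponential drift argument of the kind used in [15]. Choose $\omega\in(0,1)$ with $\omega(V(x)-V(x'))>B$. Put $p=\omega c$ on $[x,x']$, extend it continuously by constants, and let $W(m)=\int_x^mp$. By (4) and compactness, there is $\kappa>0$ such that $H(m,p(m))\le-\kappa$ on $[x,x']$.

An *attempt* starts at $\sigma$ if $m_\sigma\ge x$, and at each later jump of $m$ from below $x$ to at least $x$. It ends when $m$ leaves $[x,x')$, and it succeeds if it ends at or above $x'$. For an attempt starting at $\sigma'$ and a small constant $a>0$, consider

$$Z_t=\exp\Big(aN\Big[W(m_t)-\int_{\sigma'}^tu\Big]\Big).$$

A jump of $m$ multiplies $Z$ by $e^\zeta$, where $\zeta=\pm2a(p(m)+o(1))$. We use $e^\zeta-1\le\zeta+\zeta^2$ for $|\zeta|\le1$, together with $\Gamma_++\Gamma_-\le N$ and (5). During the attempt, the drift of $Z$ divided by $Z$ is then at most

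$$aN\big(p(m_t)b_t-u(t)+o(1)\big)+Ca^2N\le aN\big(-\kappa+Ca+o(1)\big).$$

Fix $a$ small enough that this is negative for large $N$. Then $Z$, stopped at the end of the attempt, is a supermartingale.

Initially $m\le x+2/N$, so $Z\le e^{2a\max p}$. On success, $Z\ge e^{aN(W(x')-B)}$. Set $\theta=a(W(x')-B)/2>0$. By optional stopping, each attempt succeeds with conditional probability $O(e^{-2\theta N})$. The conditional mean number of attempts starting in $[\sigma,\sigma+D]$ is at most $1+ND$. Summing over attempts gives the bound $De^{-\theta N}$ for large $N$. ∎

With $u=0$ and $p\equiv1$, the same proof applies to the capped chain on any interval where its drift is bounded above by a negative constant. Replacing $m$ by $-m$ gives the corresponding bound for downward crossings against a positive drift.

## Appendix B: Derivation of the estimates for the capped chain

By the calculation in (2), the drift of $m(Y)$ is $\tilde v(m)+o(1)$, where

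$$\tilde v(m)=\int\tanh\big(h+K\min(m,m_u)\big)\,d\nu(h)-m .$$

This function is positive on $[-1,m_-)$, negative on $(m_-,m_u)$ and nonpositive on $[m_u,1]$.

**Coalescence.** The capped rule is monotone. As in [16], it is enough to couple the copies $Y^+$ and $Y^-$ started from all right and all left. By Assumption 2, we can choose $\delta>0$ such that $I=[m_--\delta,m_-+\delta]\subset(-1,m_u)$ and

$$\chi=K\int\sup_{|m-m_-|\le2\delta}\operatorname{sech}^2(h+Km)\,d\nu(h)<1 .$$

Let $I'=[m_--\delta/2,m_-+\delta/2]$. By the last paragraph of Appendix A, there is $\theta>0$ such that a copy with $m\in I'$ leaves $I$ within time $D\ge1$ with probability at most $2De^{-\theta N}$. Put $a=\min(\theta/4,\eta/8)$.

We next bound the time needed to enter $I'$. The fields are bounded, so $\Gamma_++\Gamma_-\ge c_0N$ for a constant $c_0>0$. Above $I'$ we have $\Gamma_+-\Gamma_-\le o(N)$. There the generator multiplies the function $e^{-aNm}$ by

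$$(\Gamma_++\Gamma_-)(\cosh2a-1)-(\Gamma_+-\Gamma_-)\sinh2a ,$$

which is at least one for large $N$. The function $e^{-aNm}$ takes values in $[e^{-aN},e^{aN}]$, so Dynkin's formula bounds the mean entrance time by $e^{2aN}$. The function $e^{aNm}$ gives the same bound from below $I'$.

Let $t_\circ=e^{3aN}$. By Markov's inequality and the exit bound above, both copies lie in $I$ throughout $[t_\circ,t_\circ+N]$ with probability $1-o(1)$.

Put $d_t=m(Y_t^+)-m(Y_t^-)$. The copies are ordered, so $0\le m^{(i)}(Y^+)-m^{(i)}(Y^-)\le d_t$ for every $i$. While both lie in $I$, the mean value theorem therefore bounds the drift of $d_t$ by $-(1-\chi+o(1))d_t$. Hence

$$\mathbb E\big[d_{t_\circ+N};\ \text{both copies lie in }I\text{ throughout }[t_\circ,t_\circ+N]\big]\le2e^{-(1-\chi)N/2}.$$

Distinct ordered copies have $d_t\ge2/N$. Thus an interval of length $t_\circ+N\le e^{\eta N/2}$ is coalescing with probability at least $1/2$.

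The interval $(0,L]$ contains at least $\lfloor e^{\eta N/2}\rfloor$ disjoint intervals of this length. Their revisions are independent, and $(0,L]$ is coalescing if any one of them is. The failure probability is therefore below $e^{-N^2}$ for large $N$.

**Stationary tail.** We use two standard results [17]. The Gärtner–Ellis theorem states that if $N^{-1}\log\mathbb Ee^{zNm}$ converges to a finite differentiable function $\Lambda(z)$ on $\mathbb R$, then $m$ obeys a large deviation principle whose rate is the Legendre transform $\Lambda^*$. Varadhan's lemma implies that reweighting by $e^{N\Psi(m)}$, with $\Psi$ bounded and continuous, changes the rate to $\Lambda^*-\Psi-\min(\Lambda^*-\Psi)$.

For the product measure proportional to $\exp(\sum_ih_iS_i)$,

$$\Lambda(z)=\int\log\frac{\cosh(h+z)}{\cosh h}\,d\nu(h),$$

so $(\Lambda^*)'=\ell$ on $(-1,1)$. The functions $\Psi_N$ converge uniformly on $[-1,1]$. The rate function of $m$ under $\pi$ therefore has derivative $\ell(m)-K\min(m,m_u)$, whose sign is opposite to that of $\tilde v(m)$.

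This rate function vanishes at $m_-$, is nondecreasing to the right of $m_-$, and equals $U$ on $[m_-,m_u]$. Since it is continuous and $m_u<1$, we obtain $\pi(m\ge x)=e^{-NU(x)+o(N)}$. This proves Lemma 2. ∎

## Appendix C: Derivation of the push

Since $m_u<1$, there are $\bar u<\infty$ and $\delta_0>0$ such that $v(m,\bar u)\ge\delta_0$ on $[-1,m_u+\delta_0]$. For small $\delta>0$, we define a step function $\hat u$ on $[x-\delta,m_u+\delta]$. Within distance $\delta$ of $x$ or $m_u$, set $\hat u=\bar u$.

At each point of $[x+\delta,m_u-\delta]$, choose a minimiser $u$ in (3). By continuity, this value satisfies $v(m,u)>0$ and $u/v(m,u)\le c(m)+\delta$ on a closed neighbourhood of the point. Finitely many of these neighbourhoods cover the interval, and they define $\hat u$ there.

The speed $v(m,\hat u(m))$ is bounded away from zero. The solution of $\dot\mu=v(\mu,\hat u(\mu))$ started at $x-\delta$ therefore reaches $m_u+\delta$ at a finite time $t^*$. The deterministic schedule $u(t)=\hat u(\mu(t))$ has effort

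$$\int_{x-\delta}^{m_u+\delta}\frac{\hat u(m)}{v(m,\hat u(m))}\,dm\le V(x)+2\delta+\frac{4\delta\bar u}{\delta_0},$$

which is at most $B$ for small $\delta$.

Under this schedule, solutions of the scalar rate equation preserve their order. Every solution started at or above $x-\delta$ therefore ends at or above $m_u+\delta$. The fluid limit of Section 2.3 now gives Lemma 3. ∎
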